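# Nonparametric Active Learning: Smooth Regression Functions and Arbitrary Marginals

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article studies pool-based active classification with a Hölder regression function and no assumption on the marginal distribution. It proposes a method that needs no knowledge of the marginal or of the noise, and bounds its excess risk by the sum of an explicit label term and an explicit pool term. The bound is minimax optimal for each individual marginal on $\mathbb R^d$ whenever the smoothness $\beta$ and the Tsybakov exponent $\gamma$ satisfy $\beta\gamma<1$. For all exponents, it is optimal over classes defined by lower bounds on local masses. Optimality is up to constant factors in the risk, the two sample sizes and the Hölder constant. Exact rates follow for the strong and mild density assumptions, for moment conditions, and for the Gaussian marginal.

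**AMS 2000 subject classifications:** Primary 62L05, 68Q32, 62H30; secondary 62C20, 62G08.

**Keywords and phrases:** active learning, sequential design, Hölder class, Tsybakov noise, minimax rates, unbounded support.

## 1. Introduction

A pool-based active learner sees $u$ unlabeled points and may ask for the labels of $n$ of them, choosing each request in light of the earlier answers. When the regression function is smooth, the learner saves labels by leaving a region as soon as the optimal classification there is evident. Hanneke [7] determined the size of this saving up to logarithmic factors, under Tsybakov's noise condition and the strong density assumption.

The strong density assumption excludes Gaussian covariates, heavy tails, and densities that decay to zero. It also removes part of the design problem. Resolving a neighborhood costs about the same number of labels whatever its probability, while the benefit is proportional to that probability. When local masses vary widely, the learner has to decide which neighborhoods to resolve, at what scale, and with what confidence.

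Our aim is to remove the density assumption and find the optimal rate that takes the place of Hanneke's. In the method we propose, dyadic cubes bid for labels. Each bid estimates how much one more label would reduce the risk, and the highest bid is served. A cube whose labels currently indicate a sign suspends all bids from its subcubes.

We prove a risk bound for this method that holds for every distribution with a smooth regression function. We then prove matching lower bounds, which for $\beta\gamma<1$ hold for each fixed marginal, even against learners that know it. No logarithmic factors separate the bounds. The rate of [7] is the strong density case, and the mild density case answers a question raised there.

## 2. Main Results

Let $P$ be a distribution on $\mathbb R^d\times\{-1,1\}$. Write $\mu$ for its marginal on $\mathbb R^d$, $\eta(x)=\mathbb E[Y|X=x]$, and $f^\star=\operatorname{sign}(\eta)$. The excess risk of a classifier $f$ is
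$$\mathcal E(f)=\int \mathbb 1[f\ne f^\star]\,|\eta|\,d\mu .$$
The data are $u$ independent pairs $(X_i,Y_i)\sim P$. An algorithm sees all the $X_i$, sequentially requests at most $n$ of the $Y_i$, and returns a classifier $\hat f$. Repeating a request gives no new information. The case $n=u$ is passive learning. We write $\mathrm B(x,r)$ for the closed Euclidean ball.

**Hölder smoothness assumption** Fix $\beta\in(0,1]$. For $L>0$, let $\Sigma(L,\beta)$ be the set of $g:\mathbb R^d\to[-1,1]$ with $|g(x)-g(x')|\le L\|x-x'\|^\beta$. For a set $\mathcal C$ of distributions, let $\mathcal C_L$ consist of its members with $\eta\in\Sigma(L,\beta)$, and put
$$\mathcal M(n,u;\mathcal C_L)=\inf_{\text{algorithms}}\ \sup_{P\in\mathcal C_L}\mathbb E\,\mathcal E(\hat f).$$

**Tsybakov's noise assumption** For $\gamma>0$ and $a\ge2^\gamma$, let $\mathrm{TN}(a,\gamma)$ be the set of $P$ with $\mu(|\eta|\le t)\le at^\gamma$ for all $t>0$. In the notation of [7], $\gamma=\alpha/(1-\alpha)$. The convention $a\ge 2^\gamma$ makes the condition vacuous for $t\ge1/2$, and costs nothing in upper bounds.

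**Density assumptions** A set is *regular* if it occupies at least a fraction $c_0$ of the volume of every ball of radius at most $r_0$ centered in it. The *strong* density assumption asks for a density bounded below on a regular support. The *mild* density assumption asks for a density bounded above, with a regular support inside a fixed compact set [1].

Under the strong density assumption and $\beta\gamma\le d$, Theorems 1 and 2 of [7] place the minimax risk, for a large enough pool, between constant multiples of
$$n^{-\frac{\beta(1+\gamma)}{2\beta+d-\beta\gamma}}\qquad\text{and}\qquad\left(\frac{\log^2n}{n}\right)^{\frac{\beta(1+\gamma)}{2\beta+d-\beta\gamma}}.\tag{1}$$

**The label term and the pool term** Let $h_0$ be the largest integer power of $2$ with $L(3\sqrt d\,h_0)^\beta\le1/8$. For $j\ge0$, set $h_j=2^{-j}h_0$ and $\Delta_j=2^{-\beta j}$. The *cubes of level $j$* are the sets $h_j(z+[0,1)^d)$, $z\in\mathbb Z^d$. Let $\mu_j$ be the restriction of $\mu$ to $\{|\eta|\le\Delta_j\}$, and define
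$$N(\lambda)=\sum_{j\ge0}\ \sum_{Q\text{ of level }j}\Delta_j^{-2}\log\left(1+\frac{\Delta_j^3\,\mu_j(Q)}{\lambda}\right),\qquad\lambda>0 .$$
One may read $N(\lambda)$ as the number of labels worth buying when each costs $\lambda$ units of risk. The function $N$ is finite and continuous, and decreases strictly from $\infty$ to $0$. For real $n,u>0$, define
$$\Phi(n)=n\,N^{-1}(n),\qquad \Psi(u)=\int|\eta(x)|\exp\left\{-u\,\eta(x)^2\,\mu\big(\mathrm B(x,h_0|\eta(x)|^{1/\beta})\big)\right\}\mu(dx).$$
Both are nonincreasing, the first because $\lambda N(\lambda)$ increases with $\lambda$. Put
$$\mathcal G(n,u;\mathcal C_L)=\sup_{P\in\mathcal C_L}\{\Phi(n)+\Psi(u)\}.$$

**Two kinds of classes** A *fixed-marginal class* consists of all members of $\mathrm{TN}(a,\gamma)$ with a given marginal, which may be any Borel probability measure on $\mathbb R^d$.

For $h$ a power of $2$, let $Q_h(x)$ be the dyadic cube of side $h$ containing $x$. Say that $P'$ is *no harder* than $P$ if $\mu'=\mu\circ T^{-1}$ for a measurable map $T$ such that, for $\mu$-almost every $x$ and every $h$,
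$$|\eta'(Tx)|\ge\min\{|\eta(x)|,1/2\},\qquad \mu'(Q_h(Tx))\ge\mu(Q_h(x)).$$
A class is *monotone* if it contains every distribution no harder than one of its members. Examples are $\mathrm{TN}(a,\gamma)$ for every $\gamma$, and Massart's condition with margin at most $1/2$. Any family of constraints $\mu(x:\mu(Q_h(x))<s)\le G(h,s)$ also defines a monotone class, and intersections of monotone classes are monotone.

Our main result is the following.

**Theorem 1.** *There is a constant $C=C(d,\beta)$ such that, for every class $\mathcal C$, every $L>0$ and all $n,u\in\mathbb N$,*
$$\mathcal M(n,u;\mathcal C_L)\le C\,\mathcal G(n/C,u/C;\mathcal C_L).\tag{2}$$
*This bound is attained by one algorithm that does not depend on $\mathcal C$. Conversely, if $\mathcal C$ is a fixed-marginal class with $\beta\gamma<1$, or is any monotone class, then*
$$\mathcal M(n,u;\mathcal C_{C'L})\ge \frac1{C'}\,\mathcal G(C'n,C'u;\mathcal C_L),\tag{3}$$
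*where $C'$ depends only on $d$, $\beta$ and, in the fixed-marginal case, $\gamma$.*

The constants do not depend on the marginal. Since $\Phi$ does not involve $u$ and $\Psi$ does not involve $n$, the two resources separate. Up to the stated constants, the minimax risk is the active risk with an unlimited pool plus the passive risk with $u$ labels.

For explicit rates, we use a condition on how often balls are light.

**Tail mass assumption** For $b>0$ and $\theta\ge0$, let $\mathrm{TM}(b,\theta)$ be the set of $P$ such that
$$\mu\big(x:\mu(\mathrm B(x,r))<b\,q^\theta r^d\big)\le q\qquad\text{for all }q,r\in(0,1].\tag{4}$$
The strong density assumption implies (4) with $\theta=0$. A ball of radius $R\ge1$ is covered by $O((R/r)^d)$ sets of diameter $r$, so its points with $\mu(\mathrm B(x,r))<s$ have mass $O(s(R/r)^d)$. Hence bounded support implies (4) with $\theta=1$. Taking $R$ of order $q^{-1/k}$, a bound on $\mathbb E\|X\|^k$ implies (4) with $\theta=1+d/k$.

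**Theorem 2.** *Fix $L$, $a$ and $\gamma$. The following hold uniformly in $n,u\ge2$.*

*(a) Let $0\le\theta<2+d/\beta$ and $\beta\gamma(1-\theta)\le d$. For $\mathcal C=\mathrm{TN}(a,\gamma)\cap\mathrm{TM}(b,\theta)$,*
$$\mathcal M(n,u;\mathcal C_L)=\Theta\left(n^{-\frac{\beta(1+\gamma)}{2\beta+d-\beta\gamma(1-\theta)}}+u^{-\frac{\beta(1+\gamma)}{2\beta+d+\beta\gamma\theta}}\right).$$
*The same holds with $\mathrm{TM}(b,\theta)$ replaced by the strong density assumption ($\theta=0$), the mild density assumption ($\theta=1$), or a bound on $\mathbb E\|X\|^k$ for some $k\ge1$ ($\theta=1+d/k$). The lower bounds require the constants in the marginal assumption to be sufficiently permissive, for instance $b$ sufficiently small.*

*(b) Let $\beta\gamma\le1$, and let $\mathcal C$ be the fixed-marginal class of the standard Gaussian distribution. Then*
$$\mathcal M(n,u;\mathcal C_L)=\Theta\left(\left(\frac{(\log n)^{\frac d2-1}}{n}\right)^{\frac{\beta(1+\gamma)}{2\beta+d}}+\left(\frac{(\log u)^{\frac d2-1}}{u}\right)^{\frac{\beta(1+\gamma)}{2\beta+d+\beta\gamma}}\right).$$

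The case $\theta=0$ closes the gap in (1), and every $\theta>0$ changes the exponent. For example, with $d=\beta=\gamma=1$ and a large pool, the rate is $n^{-1}$ under the strong density assumption and $n^{-2/3}(\log n)^{-1/3}$ for the Gaussian marginal.

## 3. Relation to Prior Work

Minsker [10] proved the lower bound in (1), and nearly attained it under an additional condition on $\eta$. Hanneke [7] removed that condition using sequential tests with a cut-off, tuned with the noise parameters. Our method can be viewed as choosing a separate cut-off for every location and scale from the data.

The closest later work is by Locatelli, Carpentier and Kpotufe [9]. Their learner may query any point of $[0,1]^d$, so there is no pool. Up to logarithmic factors, they obtain the exponent in (1) under a dyadic strong density condition, and the exponent $\beta(1+\gamma)/(2\beta+d)$ for the worst marginal on the cube. These are the label exponents of Theorem 2(a) at $\theta=0$ and $\theta=1$. Kpotufe, Yuan and Zhao [8] show that the gain under strong density disappears if $\eta$ may vanish on a set of positive mass. Neither work determines the rate for a general given marginal or treats unbounded supports.

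Ndjia Njike and Siebert [11] allow general marginals by measuring smoothness relative to $\mu$, as in [3]. That assumption forces $\eta$ to be nearly flat where there is little mass, which Hölder smoothness does not. Dasgupta and Freund [4] give label complexity upper bounds for arbitrary data, and also share labels among overlapping regions.

In passive learning, the role of local masses and tails is well studied [1, 2, 3, 5, 6, 16]. Passive rates of the type of our pool term appear in that literature. Our main contribution is the label term $\Phi$, together with a method that attains it and a lower bound for each marginal.

Two design ideas come from thresholding bandits. Tao, Blanco, Peng and Zhou [14] compete with the best fixed allocation of samples among finitely many sign tests. Ouhamma, Degenne, Gaillard and Perchet [12] derive sampling indices from the gradient of an exponential error bound, and report the signs from the round at which the worst index was best. We use both devices from [12], on an infinite tree of overlapping tests with unknown weights. Dyadic refinement is used in [9, 10]. Our lower bound combines Assouad's method with a Whitney-type decomposition and the Hardy–Littlewood maximal inequality.

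Like [7], we take $\beta\le1$ and $L$ as known, whereas [9] also treats unknown and higher smoothness. We leave those extensions open, as well as the exact rate for a general fixed marginal when $\beta\gamma\ge1$.

## 4. Active Learning with Bidding Cubes

From now on, a cube is a cube of some level $j\ge0$, and $h_Q$, $\Delta_Q$ denote the values $h_j$, $\Delta_j$ for its level. Two cubes *touch* if their closures meet. The *window* $Q^+$ is the union of the $3^d$ cubes of the same level that touch $Q$. We have $Q^+\subset R^+$ whenever $Q\subset R$, and by the choice of $h_0$,
$$|\eta(x)-\eta(x')|\le\Delta_Q/8\qquad\text{for }x,x'\in Q^+.\tag{5}$$

> **Algorithm:** Auction
> **Input:** Label budget $n$. **Output:** Classifier $\hat f$.
>
> 1. For $t=0,1,\dots,n$:
>    - Let $f_t$ be the current classifier.
>    - Let $\lambda_t$ be the largest bid of an eligible cube ($0$ if there is none).
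>    - If $t=n$ or $\lambda_t=0$, go to Step 2.
>    - For an eligible cube $Q$ with bid $\lambda_t$, request the label of an unlabeled pool point in $Q^+$.
> 2. Return $\hat f=f_{\hat t}$, where $\hat t$ minimizes $\lambda_t$.

All ties are broken by fixed rules. We call $\hat\lambda=\lambda_{\hat t}$ the *final price*.

### 4.1. The Tests

At any time, let $K_Q$ be the number of labels requested so far in $Q^+$, on behalf of any cube, and let $S_Q$ be their sum. The cube $Q$ is *decided* if $K_Q\ge1$ and $|S_Q|\ge K_Q\Delta_Q/4$. This status is recomputed after each request, so it can be lost. A cube is *open* if none of its strict ancestors is decided. It is *eligible* if it is open and its window contains an unlabeled pool point.

A label bought by a small cube also feeds the tests of all its ancestors. This limits what is wasted on fine scales after a coarse test has been unlucky.

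### 4.2. The Bids

Let $U_Q$ be the number of pool points in $Q^+$, and put $\hat m_Q=(U_Q-5)_+/u$. The bid of $Q$ is
$$\Delta_Q^3\,\hat m_Q\exp(-K_Q\Delta_Q^2/512).$$
Bids of level $j$ are at most $\Delta_j^3$, and finitely many of them are nonzero, so a largest bid exists. Subtracting $5$ ensures that $(U_Q-5)_+^6\le U_Q(U_Q-1)\cdots(U_Q-5)$, and therefore
$$\mathbb E\,\hat m_Q^6\le\mu(Q^+)^6.\tag{6}$$

### 4.3. The Classifier

The value $f_t(x)$ is the sign of $S_Q$ for the largest decided cube $Q$ containing $x$. If there is no such cube, $f_t(x)=1$.

## 5. Analysis

The upper bound (2) follows from a guarantee for each individual distribution.

**Theorem 3.** *There is $C=C(d,\beta)$ such that, for every $P$ with $\eta\in\Sigma(L,\beta)$ and all $n,u\in\mathbb N$, the output of Auction satisfies*
$$\mathbb E\,\mathcal E(\hat f)\le C\,\Phi(n/C)+C\,\Psi(u/C).$$

In Sections 5.1 and 5.2, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $d$, $\beta$ and, for fixed-marginal classes, $\gamma$.

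### 5.1. Proof of Theorem 3

Fix $\lambda$ by $N(\lambda)=n/(5120\cdot3^d)$, and write $m_Q=\mu(Q^+)$. Let $M_Q$ be the running sum of $Y_i-\eta(X_i)$ over the labels requested in $Q^+$. Let $\xi_Q$ be the largest value of $K_Q\Delta_Q^2/128$ over the times at which $|M_Q|\ge K_Q\Delta_Q/8$. Time $0$ is one such time. Call $Q$ *clear* if $|\eta|\ge3\Delta_Q/8$ throughout $Q^+$.

**Lemma 4.** *For every cube $Q$ and $y\ge0$, $\mathbb P(\xi_Q\ge y\mid X_1,\dots,X_u)\le2e^{-y}$. Whenever a clear cube $Q$ is undecided, $K_Q\Delta_Q^2/128\le\xi_Q$.*

*Proof.* Given the pool and the past, a newly requested label $Y_i$ has mean $\eta(X_i)$. By Hoeffding's lemma, the two processes $\exp(\pm\Delta_QM_Q/8-K_Q\Delta_Q^2/128)$ are supermartingales started at $1$. If $\xi_Q\ge y$, one of them reaches $e^y$, so Ville's inequality gives the first claim.

If $Q$ is clear, $\eta$ has constant sign on $Q^+$ by (5). If $Q$ is also undecided, then $|M_Q|\ge(3/8-1/4)K_Q\Delta_Q$, which gives the second claim. □

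**Lemma 5.** $\mathbb E\,\hat\lambda^2\le11\lambda^2$.

*Proof.* Cubes with $m_Q=0$ almost surely have empty windows, and we ignore them. Let $\mathcal T$ be the set of cubes with no clear strict ancestor. If $Q\in\mathcal T$ has level $j\ge1$, its parent is not clear, so (5) gives $|\eta|\le\Delta_{j-1}/2\le\Delta_j$ on $Q^+$. Thus $m_Q=\mu_j(Q^+)$, and this also holds at level $0$. With $v_Q=\Delta_Q^3m_Q/\lambda$, subadditivity of $v\mapsto\log(1+v)$ gives
$$H:=\sum_{Q\in\mathcal T}\Delta_Q^{-2}\log(1+v_Q)\le3^dN(\lambda)=n/5120.$$

Fix $s\ge1$ and suppose $\hat\lambda>s\lambda$. Then $n$ requests were made, each for a bid above $s\lambda$. Charge each request to its bidder if the bidder is in $\mathcal T$. Otherwise charge it to the bidder's largest clear ancestor, which is in $\mathcal T$.

Put $Z_Q=\hat m_Q/m_Q$ and $y_Q=Z_Qv_Q/s$. Since $\Delta_Q^3\hat m_Q$ does not decrease on passing to an ancestor, only cubes with $y_Q>1$ are charged. Each request charged to $Q$ increases $K_Q$ by one. Just before the request, one of two things holds.

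- The bidder is $Q$, and so $K_Q\Delta_Q^2/512<\log y_Q$.
- The cube $Q$ is clear and undecided, and so $K_Q\Delta_Q^2/128\le\xi_Q$.

Therefore
$$n\le512\sum_{Q\in\mathcal T}\Delta_Q^{-2}T_Q,\qquad T_Q=\mathbb 1[y_Q>1]\,(1+\xi_Q+\log y_Q).\tag{7}$$

Dropping subscripts, we claim that
$$\mathbb E\big(T-9\log(1+v)\big)_+\le5s^{-3}\log(1+v).\tag{8}$$
If $v\ge\sqrt s$, then $1+3\log s+\log v\le9\log(1+v)$. By Lemma 4 and (6), the left side of (8) is then at most
$$\mathbb E(\xi-3\log s)_++\mathbb E(Z/s)^6\le3s^{-3}.$$
If $v<\sqrt s$, note that $y$ is determined by the pool, and that $\xi$ has conditional mean at most $2$. Hence
$$\mathbb ET\le\mathbb E\big[\mathbb 1[y>1](3+\log y)\big]\le3\,\mathbb Ey^6\le3(v/s)^6.$$
In both cases the bound is at most $3s^{-3}\min\{v,1\}$, which proves (8).

As $n\ge5120H$, inequality (7) forces $\sum_{Q\in\mathcal T}\Delta_Q^{-2}(T_Q-9\log(1+v_Q))_+\ge H$. By (8) and Markov's inequality, $\mathbb P(\hat\lambda>s\lambda)\le5s^{-3}$. It follows that $\mathbb E\hat\lambda^2\le\lambda^2(1+\int_1^\infty10s^{-2}ds)=11\lambda^2$. □

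**Lemma 6.** *If $W$ is clear, $m_W>0$ and $x\in W$, then*
$$\mathbb P\big(\hat f(x)\ne f^\star(x)\big)\le\frac{C\lambda}{\Delta_W^3m_W}+C\exp(-u\Delta_W^2m_W/256).$$

*Proof.* Put $y=u\Delta_W^2m_W/256$. We may assume $y\ge1$. By the Chernoff bound, outside an event of probability at most $e^{-y}$ we have $U_W\ge um_W/2\ge128$, and hence $\hat m_W\ge m_W/4$. Suppose this holds and $\hat f(x)\ne f^\star(x)$.

At time $\hat t$, let $Q$ be the largest decided cube containing $W$, or let $Q=W$ if there is none. Then $Q$ is open. If $Q$ is decided, then $f^\star(x)S_Q\le-K_Q\Delta_Q/4$, while $f^\star(x)\eta\ge-\Delta_Q/8$ on $Q^+$ by (5). This gives $|M_Q|\ge K_Q\Delta_Q/8$. Otherwise $Q=W$ is clear and undecided. In both cases $K_Q\Delta_Q^2/128\le\xi_Q$.

Since $Q$ is open, either $K_Q=U_Q\ge U_W$, or its bid is at most $\hat\lambda$. If $Q$ lies $i\ge0$ levels above $W$, these alternatives imply respectively
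$$\xi_Q\ge4^{\beta i}y\qquad\text{or}\qquad\hat\lambda e^{\xi_Q/4}\ge8^{\beta i}\Delta_W^3m_W/4 .$$
For each fixed ancestor $Q$, the first event has probability at most $2\exp(-4^{\beta i}y)$. Lemma 4 also gives $\mathbb Ee^{\xi_Q/2}\le3$, so Lemma 5 and the Cauchy–Schwarz inequality give $\mathbb E[\hat\lambda e^{\xi_Q/4}]\le6\lambda$. Apply Markov's inequality to the second event, and sum over $i$. □

*Proof of Theorem 3.* Suppose $\Delta_{j+1}<|\eta(x)|\le\Delta_j$, and let $W$ be the cube of level $j$ containing $x$. Since $|\eta(x)|>\Delta_j/2$, the cube $W$ is clear by (5). Also $W^+\supset\mathrm B(x,h_0|\eta(x)|^{1/\beta})$. Integrating Lemma 6 against $|\eta|\,d\mu$, and using that probabilities are at most $1$, we get
$$\mathbb E\,\mathcal E(\hat f)\le C\sum_j\sum_{W\text{ of level }j}\min\{\Delta_j\mu_j(W),\lambda\Delta_j^{-2}\}+C\,\Psi(u/256).$$
Because $\min\{v,1\}\le2\log(1+v)$, the double sum is at most $2\lambda N(\lambda)=2\Phi(n/(5120\cdot3^d))$. □

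### 5.2. Proof of Theorem 1

It remains to prove (3). We start with a form of Assouad's lemma for pools.

**Lemma 7.** *Let $(V_A)$ be countably many disjoint Borel sets, indexed by $A$. Let $P_\sigma$, for sign vectors $\sigma=(\sigma_A)$, have a common marginal $\pi$. Suppose $\eta_\sigma=\sigma_Ag$ on $V_A$, where $0\le g\le g_A\le1/2$, and suppose that off $\bigcup_AV_A$ the $\eta_\sigma$ agree $\pi$-almost everywhere. Then for every algorithm there are numbers $0\le n_A\le u\pi(V_A)$ with $\sum_An_A\le n$ such that*
$$\sup_\sigma\mathbb E_\sigma\mathcal E(\hat f)\ge\frac14\sum_Ae^{-4g_A^2n_A}\int_{V_A}g\,d\pi .$$

*Proof.* Let $n_A(\sigma)$ be the expected number of distinct labels requested in $V_A$ under $P_\sigma$. Let $n_A$ be its average over independent uniform signs. These averages satisfy both constraints.

The Kullback–Leibler divergence between labels with means $g$ and $-g$ is $g\log\frac{1+g}{1-g}\le4g^2$. The law of the pool does not depend on $\sigma$. By the chain rule, the divergence from the transcript under $\sigma$ to the transcript with $\sigma_A$ flipped is thus at most $4g_A^2n_A(\sigma)$.

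The Bretagnolle–Huber inequality [15] states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Averaging over $\sigma$ and using Jensen's inequality, we obtain $\mathbb P(\hat f(x)\ne\sigma_A)\ge\frac14e^{-4g_A^2n_A}$ for each $x\in V_A$. Now integrate against $g\,d\pi$. □

Fix $P\in\mathcal C_L$, and let $x_A$ be the center of a cube $A$. A family $\mathcal F$ of disjoint cubes with bounded levels is *admissible* if

- (A1) $|\eta|\le5\sqrt d\,\Delta_A$ on $A^+$ for every $A\in\mathcal F$;
- (A2) $\|x_A-x_{A'}\|_\infty\ge h_A$ whenever $A,A'\in\mathcal F$ and $h_{A'}\le h_A/4$.

The next lemma places independent signs on such a family without leaving the class.

**Lemma 8.** *Let $\mathcal F$ be admissible, and assume one of the following.*

1. *$\mathcal C$ is monotone and $\mathcal F$ partitions $\mathbb R^d$.*
2. *$\mathcal C$ is a fixed-marginal class, and either $\beta\gamma<1$, or $\beta\gamma=1$ and all cubes of $\mathcal F$ have the same level.*

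*Then*
$$\mathcal M(n,u;\mathcal C_{CL})\ge c\,\inf\sum_{A\in\mathcal F}\Delta_A\,\mu(A)\,e^{-C\Delta_A^2n_A},$$
*where the infimum is over $0\le n_A\le u\mu(A^+)$ with $\sum_An_A\le2^{d+1}n$.*

*Proof.* In case 1, let $T$ map each $A$ to $x_A$, and let $\pi=\mu\circ T^{-1}$. Set $\eta_\sigma(x_A)=\sigma_A\min\{1/2,5\sqrt d\,\Delta_A\}$. Distinct centers are at least $(h_A+h_{A'})/2$ apart, and $h_0^{-\beta}\le CL$. So $\eta_\sigma$ extends to a member of $\Sigma(CL,\beta)$, by McShane's extension and truncation.

A dyadic cube containing $A$ is a union of members of $\mathcal F$, and keeps its mass under $T$. A dyadic subcube of $A$ containing $x_A$ receives the whole mass $\mu(A)$. Together with (A1), this shows that $P_\sigma$ is no harder than $P$. Apply Lemma 7 with $V_A=\{x_A\}$.

In case 2 the marginal cannot be altered, so we put the sign changes where there is little mass. For a finite measure $\rho$ on $\mathbb R$, the Hardy–Littlewood inequality [13, Theorem 7.4] states that
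$$\mathrm{Leb}\left\{s:\sup_{r>0}\frac{\rho([s-r,s+r])}{2r}>y\right\}\le\frac{3\rho(\mathbb R)}y.$$
Apply it to the image of $\mu|_{A^+}$ under $x\mapsto\|x-x_A\|_\infty$, with $y=25\mu(A^+)/h_A$. Since $3/25<1/8$, there is $s_A\in[5h_A/8,3h_A/4]$ such that $V_A=\{x:\|x-x_A\|_\infty<s_A\}$ satisfies
$$\mu\big(x:\operatorname{dist}_\infty(x,\partial V_A)\le r\big)\le50\,(r/h_A)\,\mu(A^+)\qquad\text{for }0<r\le h_A/2.\tag{9}$$
(If $\mu(A^+)=0$, any $s_A$ in this interval will do.)

Color the cubes by the parities of their level and of their $d$ integer coordinates, using $2^{d+1}$ colors. Within one color the $V_A$ are disjoint: for equal levels the centers are at least $2h_A$ apart, and for different levels (A2) applies.

Fix a color, and let $\Gamma$ be the union of its boundaries $\partial V_A$. This union is locally finite. For a constant $\Lambda\ge1$ chosen below, put
$$g(x)=\min\left\{1/2,\ \Lambda\big(\operatorname{dist}_\infty(x,\Gamma)/h_0\big)^\beta\right\}.$$
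Let $\eta_\sigma=\sigma_Ag$ on each $V_A$ of this color, and $\eta_\sigma=g$ elsewhere. A segment joining points of opposite signs meets $\Gamma$, so $\eta_\sigma\in\Sigma(2\Lambda h_0^{-\beta},\beta)$. Moreover, $g\ge\Delta_A/8$ on $A$ and $g\le\Lambda\Delta_A$ on $V_A$.

We check Tsybakov's condition, for which it suffices to take $t<1/2$. Put $\tau=t/\Lambda$ and $r=h_0\tau^{1/\beta}$. If $g(x)\le t$, then $\operatorname{dist}_\infty(x,\partial V_A)\le r$ for some $A$. If this $A$ has $h_A<2r$, then $\Delta_A\le2\tau$, and (A1) and smoothness give $|\eta(x)|\le11\sqrt d\,\tau$. For the other cubes we use (9), noting that the masses $\mu(A^+)$ at level $j$ sum to at most $3^da(5\sqrt d\,\Delta_j)^\gamma$ by (A1). Hence
$$\mu(g\le t)\le Ca\tau^\gamma\Big(1+\sum_j(\tau/\Delta_j)^{\frac1\beta-\gamma}\Big),$$
where $j$ runs over the levels present in $\mathcal F$ with $\Delta_j\ge\tau$. Under either hypothesis of case 2, the sum is bounded by a constant. A large enough $\Lambda=\Lambda(d,\beta,\gamma)$ therefore gives $\mu(g\le t)\le at^\gamma$.

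Thus every $P_\sigma$ lies in $\mathcal C_{CL}$. Apply Lemma 7 to each color, and average the $2^{d+1}$ bounds. □

We now construct admissible partitions. Call $Q$ *quiet* if $|\eta|>2\sqrt d\,\Delta_Q$ throughout $Q^+$. We use two stopping rules, with parameters $\lambda>0$ and $J\in\mathbb N$ respectively.

- Rule I: $Q$ is *terminal* if it is quiet or $\Delta_Q^3\mu(Q^+)\le\lambda$.
- Rule II: $Q$ is *terminal* if it is quiet or has level at least $J$.

**Lemma 9.** *Under either rule, the maximal terminal cubes form an admissible partition $\mathcal F$. Under Rule I, with $w_Q=\Delta_Q^3\mu(Q)/\lambda$ and $\phi(Q)=\Delta_Q^{-2}\log(1+w_Q)$,*
$$N(\lambda)\le C\sum_{A\in\mathcal F}\phi(A).$$

*Proof.* All cubes of sufficiently high level are terminal, so $\mathcal F$ is a partition with bounded levels. Property (A1) is trivial at level $0$. At other levels it follows from (5), since the parent of $A$ is not quiet.

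If $Q$ touches $A$ and $h_Q\le h_A/2$, then $Q^+\subset A^+$. Consequently,
$$\text{a cube that touches a strictly larger terminal cube is terminal.}\tag{10}$$
If (A2) failed, $x_{A'}$ would lie in a cube of side $h_A/2$ touching $A$. That cube is terminal by (10) and strictly contains $A'$, contradicting maximality.

Now use Rule I. The term of $N(\lambda)$ indexed by $Q$ is at most $\phi(Q)$. First consider the cubes contained in a given $A\in\mathcal F$. If $A$ is quiet, their terms vanish. Otherwise $w_A\le1$, and their terms sum to at most
$$\sum_{j:\Delta_j\le\Delta_A}\Delta_j\mu(A)/\lambda\le C\Delta_A^{-2}w_A\le C\phi(A).$$

Every remaining cube $Q$ is nonterminal. Start from $Q_0=Q$. While $Q_l$ is nonterminal, let $Q_{l+1}$ be a cube of greatest mass among the $6^d$ cubes of the next level in $Q_l^+$. With $\kappa=6^{-d}/8$,
$$w_{Q_{l+1}}\ge\kappa\,\Delta_{Q_l}^3\mu(Q_l^+)/\lambda\ge\kappa\max\{1,w_{Q_l}\}.$$
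The sequence ends at a terminal cube $Q_k$, contained in some $A\in\mathcal F$. If $A$ were larger than $Q_{k-1}$, it would contain the parent of $Q_k$ and so touch $Q_{k-1}$, contrary to (10). Thus the level of $A$ exceeds that of $Q$ by some $i\in\{k-1,k\}$, and
$$w_A\ge w_{Q_k}\ge\max\{\kappa,\kappa^{i+1}w_Q\}.$$
It follows that
$$\phi(Q)\le4^{-\beta i}\Delta_A^{-2}\big(\log(1+w_A)+(i+1)\log(1/\kappa)\big)\le C(i+1)4^{-\beta i}\phi(A).$$
The cube $A$ is within $\ell_\infty$-distance $2h_Q$ of $Q$, so each pair $(A,i)$ arises from at most $C$ cubes $Q$. Summing over $i\ge0$ completes the proof. □

*Proof of (3).* Use Rule I. For $w,y\ge0$ we have $we^{-y}\ge\log(1+we^{-y})\ge\log(1+w)-y$. By Lemma 9, every allocation in Lemma 8 therefore satisfies
$$\sum_A\Delta_A\mu(A)e^{-C\Delta_A^2n_A}=\lambda\sum_A\Delta_A^{-2}w_Ae^{-C\Delta_A^2n_A}\ge\lambda\big(c_1N(\lambda)-C_1n\big),$$
for constants $c_1,C_1$. Choosing $\lambda$ with $N(\lambda)=2C_1n/c_1$ gives $\mathcal M(n,u;\mathcal C_{CL})\ge c\,\Phi(Cn)$.

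Next use Rule II. Let $x\in A\in\mathcal F$ with $|\eta(x)|>5\sqrt d\,\Delta_J$. By (A1), $A$ has level below $J$, so it is quiet. Hence $2\sqrt d\,\Delta_A<|\eta(x)|\le5\sqrt d\,\Delta_A$, and
$$A^+\subset\mathrm B(x,2\sqrt d\,h_A)\subset\mathrm B(x,h_0|\eta(x)|^{1/\beta}).$$
Insert $n_A\le u\mu(A^+)$ in Lemma 8. The resulting bound is at least $c$ times the integral defining $\Psi(Cu)$, restricted to $\{|\eta|>5\sqrt d\,\Delta_J\}$. Letting $J\to\infty$ gives $\mathcal M(n,u;\mathcal C_{CL})\ge c\,\Psi(Cu)$.

Average the two bounds, and take the supremum over $P\in\mathcal C_L$. □

### 5.3. Proof of Theorem 2

Constants may now depend on all fixed parameters, and $\asymp$ denotes equality up to such constants. To treat both parts together, let $\nu\in\mathbb R$ and put
$$D=d/\beta,\qquad\omega(q)=q^\theta\log^{-\nu}(e/q),\qquad\psi(t)=t^D\omega(t^\gamma).$$

**Lemma 10.** *Let $0\le\theta<2+D$ and $\gamma(1-\theta)\le D$. Suppose $P\in\mathrm{TN}(a,\gamma)$, $\eta\in\Sigma(L,\beta)$, and (4) holds with $\omega(q)$ in place of $q^\theta$. Then for $t\in(0,1]$,*
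$$\Phi(n)\le Ct^{1+\gamma}\ \text{ if }\ n\ge\frac{Ct^{\gamma-2}}{\psi(t)},\qquad\Psi(u)\le Ct^{1+\gamma}\ \text{ if }\ u\ge\frac{t^{-2}}{\psi(t)}.$$

*Proof.* The hypotheses allow us to fix $s\in(0,1)$ with $s\theta<1$ and $s(2+D+\gamma\theta)>1+\gamma$. Fix a level $j$, and let $F(x)=\mu(\mathrm B(x,h_{j+1}))^{-s}$. Apply the tail assumption with $r=\min\{h_{j+1},1\}$. It shows that the decreasing rearrangement of $F$ under $\mu$ satisfies $F^*(q)\le C(\Delta_j^D\omega(q))^{-s}$. For $i\ge1$, Tsybakov's condition and $s\theta<1$ then give
$$\int_{|\eta|\le i\Delta_j}F\,d\mu\le ai^\gamma\int_0^{\Delta_j^\gamma}F^*(q)\,dq\le Ci^\gamma\Delta_j^\gamma\psi(\Delta_j)^{-s}.\tag{11}$$

Start at a cube $Q$ of level $j$ with $\mu_j(Q)>0$. As long as possible, move to a touching cube of the same level with more than twice the current $\mu$-mass. This ends after $i\ge0$ moves at a cube $Q'$ with
$$\mu(Q)\le2^{-i}\mu(Q'),\qquad\mu(Q'^+)\le2\cdot3^d\mu(Q'),\qquad|\eta|\le(i+2)\Delta_j\text{ on }Q'.$$
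The middle inequality gives $\mu(Q')^{1-s}\le C\int_{Q'}F\,d\mu$. Each pair $(Q',i)$ arises from at most $(2i+1)^d$ starting cubes. By (11),
$$\sum_Q\mu_j(Q)^{1-s}\le C\sum_{i\ge0}(2i+1)^d2^{-i(1-s)}\int_{|\eta|\le(i+2)\Delta_j}F\,d\mu\le C\Delta_j^\gamma\psi(\Delta_j)^{-s}.$$

Since $\log(1+v)\le\min\{v,v^{1-s}/(1-s)\}$, this yields the first of the following bounds. The second follows from (11) and $e^{-y}\le\min\{1,y^{-s}\}$, applied on each set $\{\Delta_{j+1}<|\eta|\le\Delta_j\}$:
$$\lambda N(\lambda)\le C\sum_j\Delta_j^{1+\gamma}\min\left\{1,\frac{\lambda}{\Delta_j^3\psi(\Delta_j)}\right\}^s,\qquad\Psi(u)\le C\sum_j\Delta_j^{1+\gamma}\min\left\{1,\frac1{u\Delta_j^2\psi(\Delta_j)}\right\}^s.$$
Take $\lambda=t^3\psi(t)$ and $u\ge t^{-2}/\psi(t)$. In both sums, the terms with $\Delta_j\le t$ total $O(t^{1+\gamma})$. Each other term is at most
$$Ct^{1+\gamma}(t/\Delta_j)^{s(2+D+\gamma\theta)-1-\gamma}\log^{|\nu|}(e\Delta_j/t),$$
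and these also total $O(t^{1+\gamma})$. Finally, $\Phi(n)\le\lambda N(\lambda)$ whenever $n\ge N(\lambda)$. □

*Proof of Theorem 2.* The upper bounds in (a) follow from Theorem 3 and Lemma 10 with $\nu=0$.

For the Gaussian density $p$, Jensen's inequality gives $\mu(\mathrm B(x,r))\ge c\,p(x)r^d$ for $r\le1$. Also,
$$\mu(\|x\|\ge R)\asymp(1+R)^{d-2}e^{-R^2/2}.\tag{12}$$
If this probability is $q$, the density at radius $R$ is of order $q\log^{1-d/2}(e/q)$. So Lemma 10 applies with $\theta=1$ and $\nu=d/2-1$, which gives the upper bound in (b).

For the lower bounds, we show that for all sufficiently small $\Delta=2^{-\beta j}$,
$$\mathcal M(n,u;\mathcal C_L)\ge c\,\Delta^{1+\gamma}\exp\big(-C\Delta^2\psi(\Delta)\min\{n\Delta^{-\gamma},u\}\big).\tag{13}$$
The stated rates follow on taking the largest such $\Delta$ with $\Delta^2\psi(\Delta)\min\{n\Delta^{-\gamma},u\}\le1$.

*Part (a).* Let $r=(2\Delta/L)^{1/\beta}$ and $\ell=\lceil\Delta^{(\gamma(1-\theta)-D)/d}\rceil$, so that $\ell^d\asymp\Delta^\gamma/\psi(\Delta)$. The support consists of the balls
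$$V_z=\mathrm B(-4rz,r),\quad z\in\{0,\dots,\ell-1\}^d,\qquad\qquad G_i=\mathrm B(2^{i+2}re_1,2^ir),\quad0\le i\le j.$$
Set $\eta_\sigma=\sigma_z\Delta$ on $V_z$, and $\eta_\sigma=2^{\beta i}\Delta$ on $G_i$. The $V_z$ are at least $2r$ apart. The ball $G_i$ is at least $2^ir$ from every $V_z$, and at least $2^{i-1}r$ from every earlier $G_l$. Hence $\eta_\sigma$ extends to a member of $\Sigma(L,\beta)$.

Give the marginal the density $c_1|\eta_\sigma|^{\gamma\theta}$ on all balls except $G_j$, and spread the remaining mass uniformly on $G_j$, whose radius is constant. The $V_z$ have total mass of order $c_1\Delta^\gamma$. For $i<j$, the mass of $G_i$ is of order $c_1(2^{\beta i}\Delta)^{D+\gamma\theta}\le c_1(2^{\beta i}\Delta)^\gamma$. For a small constant $c_1$, we thus have $\mu(|\eta_\sigma|\le t)\le t^\gamma/2$ for $t<1$. The density is of order $|\eta_\sigma|^{\gamma\theta}$ on the whole support.

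We claim that, for $x$ in the support and $\varrho\le1$, the support points $y\in\mathrm B(x,\varrho)$ with $|\eta_\sigma(y)|\ge|\eta_\sigma(x)|$ have volume at least $c\varrho^d$. Put $w=\ell r$ if $x$ lies in some $V_z$, and $w=2^ir$ if $x\in G_i$. Then $\|x\|\le5\sqrt d\,w$. If $\varrho\le10\sqrt d\,w$, the grid $\bigcup_zV_z$, respectively the ball $G_i$, supplies the volume. Otherwise $\mathrm B(x,\varrho)$ contains $\mathrm B(0,\varrho/2)$, and hence contains $G_l$ for the largest $l\le j$ with $10\cdot2^lr\le\varrho$. This ball has radius at least $c\varrho$, and $l\ge i$ if $x\in G_i$. The claim follows.

So the support is regular, and $\mu(\mathrm B(x,\varrho))\ge c_2|\eta_\sigma(x)|^{\gamma\theta}\varrho^d$. With the bound on $\mu(|\eta_\sigma|\le t)$, this gives (4) for $b\le c_2$. The same construction satisfies the three other marginal assumptions:

- For $\theta=0$, the density is bounded below.
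- For $\theta=1$, the density and the support are bounded.
- For $\theta=1+d/k$, we have $(\ell r)^k\Delta^\gamma\asymp1$, so the $k$-th moment is bounded.

Each $V_z$ has mass of order $\psi(\Delta)$, so Lemma 7 and Jensen's inequality give (13).

*Part (b).* Let $L'=L/C$, with $C$ from Lemma 8, and use the cubes associated with $L'$. Define $R\asymp\sqrt{\log(1/\Delta)}$ by $\mu(\|x\|\ge R)=c_1\Delta^\gamma$, and put
$$\eta(x)=\min\{1,\ \Delta+L'(R-\|x\|)_+^\beta\}.$$
Then $\eta\in\Sigma(L',\beta)$ and $\eta\ge\Delta$. For small $\Delta$ and $\Delta\le t<1$, (12) gives
$$\mu(|\eta|\le t)\le C_2c_1\Delta^\gamma\exp\big(R(t/L')^{1/\beta}\big),$$
with $C_2$ depending only on $d$. Take $c_1=1/(2C_2)$. For small $\Delta$, the right side is at most $\Delta^\gamma$ if $t\le\sqrt\Delta$, and at most $\Delta^{\gamma/2}$ otherwise. Hence this distribution belongs to $\mathcal C_{L'}$.

Let $\mathcal F$ consist of the cubes of level $j$ whose windows lie in the shell $\{R\le\|x\|\le R+1/R\}$. This family is admissible, since $\eta=\Delta$ on the shell. By (12), the shell has mass of order $\Delta^\gamma$, and the density on it is of order $\omega(\Delta^\gamma)$. As $h_j=o(1/R)$, the family has $\asymp\Delta^\gamma/\psi(\Delta)$ members, each with $\mu(A)\asymp\mu(A^+)\asymp\psi(\Delta)$. Lemma 8 and Jensen's inequality give (13). □

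### 5.4. Bounds with High Probability

A standard majority vote converts these results to the form of Theorem 2 of [7]. Suppose one run has expected excess risk at most $\varepsilon/32$, and let $\delta\in(0,1/2)$. Make $k=\lceil32\log(1/\delta)\rceil$ runs on disjoint pools. By the inequalities of Markov and Hoeffding, with probability at least $1-\delta$, at least $3k/4$ of the runs have excess risk at most $\varepsilon/4$. Wherever the majority differs from $f^\star$, at least $k/4$ of these good runs also do. The majority therefore has excess risk at most $\varepsilon$.

Under the assumptions of that theorem, it thus suffices to take
$$n=O\Big(\varepsilon^{-(2-3\alpha+\frac d\beta(1-\alpha))}\log\tfrac1\delta\Big),\qquad u=O\Big(\varepsilon^{-(2+\frac d\beta)(1-\alpha)}\log\tfrac1\delta\Big).$$
The corresponding logarithmic factors in [7] are $\log^2\frac1{\varepsilon\delta}$ and $\log\frac1{\varepsilon\delta}$.
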